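# A Note on Robust Combinatorial Optimization with Many Budgets: Fewer Nominal Problems under a Small Budget Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** Álvarez-Miranda, Ljubić and Toth reduce a robust binary program with $K$ budgeted cost terms and $L$ budgeted knapsack constraints, on disjoint sets of variables, to a number of nominal problems that is a product of $K+L$ linear factors. We allow the sets to overlap, keep exact robust feasibility, and compare the cost with the optimum for slightly larger budgets. If the budgets are larger by one unit, each factor drops to about its square root, times a logarithmic term in the spread of the deviations. If they are larger by a factor $1+\varepsilon$, the product disappears: for $n$ variables and budgets at least $\Gamma_0$, it suffices to solve $(2K+2L+1)^{16n/(\varepsilon^2\Gamma_0)}$ nominal problems. A randomized variant, which may lose a factor $1+\varepsilon$ in cost, removes the dependence on $K$. Its exponent is optimal up to a constant among black-box algorithms when $L=0$, and among row-by-row safe reductions when $L$ is large.

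## 1. Introduction and Motivation

In the model of [Bertsimas and Sim(2003)], each uncertain coefficient of a linear form lies in an interval, and a budget $\Gamma$ limits how many coefficients leave their nominal values. With $m$ uncertain costs on binary variables, the robust problem reduces to $m+1$ nominal problems, one for each candidate value of a dual threshold.

Theorem 1 of [Álvarez-Miranda et al.(2013)] treats $K$ uncertain cost terms and $L$ uncertain knapsack constraints on disjoint sets of variables. If term $t$ has $m_t$ uncertain coefficients and budget $\Gamma_t$, it uses $\prod_t(m_t-\Gamma_t+2)$ nominal problems. The shorter list of thresholds in [Lee and Kwon(2014)], applied to each term, lowers this to

$$\prod_t\big(\lceil (m_t-\Gamma_t)/2\rceil+1\big).\tag{1}$$

For $K$ overlapping cost terms, [Dokka et al.(2018)] use $(n+1)^K$ nominal problems. The approximate reduction of [Elbassioni(2019)] is exponential in the number of budget constraints. For a related model with budgets on the total deviation, [Goerigk and Lendl(2020)] use $2^K$ nominal problems and exclude running times subexponential in $K$ under the Exponential Time Hypothesis. All these reductions enumerate combinations of separately chosen thresholds, and their size is exponential in the number of budgets.

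**Our Contribution** We consider arbitrarily overlapping terms. The solutions we return satisfy all robust constraints exactly, for the given budgets. The tolerance concerns only the benchmark for their cost. Theorem 1 gives three bounds.

- Against the optimum for budgets $\Gamma_t+1$, it suffices to solve $\prod_t\big(2+\sqrt{(m_t-\Gamma_t)\ln D_t}\big)$ nominal problems, and never more than (1). Here the budgets are integers, and $D_t$ is the ratio of the largest to the smallest positive deviation of term $t$. For polynomially bounded $D_t$, this halves the exponent $K+L$, up to logarithmic factors.
- Against the optimum for budgets $(1+\varepsilon)\Gamma_t$, it suffices to solve $(2K+2L+1)^{16H/\varepsilon^2}$ nominal problems, where $H\le n/\min_t\Gamma_t$. If $\varepsilon$ is fixed and every budget is at least a fixed fraction of $n$, this is polynomial in $K+L$ and independent of $n$.
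- With randomization and a factor $1+\varepsilon$ in cost, $(L+3)^{O(H/\varepsilon^2)}$ nominal problems suffice for any $K$. Only the constraint budgets are enlarged in this benchmark.

Theorem 2 gives lower bounds that match the first bound up to a constant in each factor, and the third up to a constant in the exponent. For cost uncertainty they hold for all adaptive black-box algorithms, with a single term in the case of the first bound. For uncertain constraints they hold for algorithms that replace each robust constraint by one linear inequality implying it. The theorem also shows that a tolerance is necessary: exact optimization can require $2^{\Omega(n)}$ nominal problems with $O(n)$ terms whose budgets all equal $n/4$.

The first bound is the relevant one for disjoint terms. The other two are aimed at problems such as multidimensional knapsack or resource-constrained routing, where many uncertain rows involve the same variables. They rest on the observation that all thresholds are quantiles of one solution, so a coarse description of that solution determines them jointly. For budgets of order $\sqrt n$, the scale suggested by the probability bounds of [Bertsimas and Sim(2004)], polynomially many rows need only $2^{O(\varepsilon^{-2}\sqrt n\log n)}$ nominal problems.

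The tools behind these descriptions are known. Lemma 3 adapts the multiplicative updates of [Littlestone(1988)], as used for counting queries by [Hardt and Rothblum(2010)]. Lemma 4 adapts the exhaustive sampling of [Arora et al.(1999)]. The midpoint argument of Lemma 5 comes from threshold logic; see [Chvátal and Hammer(1977)].

## 2. Main Results

We begin with a single term, given by a nonzero vector of deviations $\mathbf d\in\mathbb R^n_{\ge0}$ and a budget $\Gamma>0$. For $\mathbf x\in\{0,1\}^n$ and a threshold $\theta\ge0$, the protection function and its affine upper estimate are

$$\beta(\Gamma,\mathbf x)=\max\Big\{\sum_j d_jx_ju_j \;\Big|\; \sum_j u_j\le\Gamma,\ \mathbf u\in[0,1]^n\Big\},\qquad 
\varphi(\theta,\mathbf x)=\Gamma\theta+\sum_j(d_j-\theta)^+x_j .$$

We write $\mathbf q(S)=\sum_{j\in S}q_j$, and abbreviate $\{j\mid d_j>s\}$ by $\{d>s\}$. Let $\nu(s)=\mathbf x(\{d>s\})$. The greedy choice of $\mathbf u$ is optimal, and it puts mass $\min\{\Gamma,\nu(s)\}$ on the selected items of $\{d>s\}$ for every $s\ge0$. Hence

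$$\beta(\Gamma,\mathbf x)=\int_0^\infty\min\{\Gamma,\nu(s)\}\,ds,\qquad 
\varphi(\theta,\mathbf x)=\int_0^\theta\Gamma\,ds+\int_\theta^\infty\nu(s)\,ds. \tag{2}$$

In particular, $\varphi(\theta,\mathbf x)\ge\beta(\Gamma,\mathbf x)$ for every $\theta$. We look for short lists of thresholds that nearly reverse this inequality.

**Lemma 1** *Let $\mathbf d$ have $m$ positive entries, let $D$ be the ratio of the largest to the smallest of them, and let $\Gamma\in\{1,\dots,m\}$. One can construct a list of at most*

$$\min\Big\{2+\sqrt{(m-\Gamma)\ln D},\ \lceil (m-\Gamma)/2\rceil+1\Big\}$$

*thresholds such that every $\mathbf x\in\{0,1\}^n$ satisfies $\varphi(\theta,\mathbf x)\le\beta(\Gamma+1,\mathbf x)$ for some $\theta$ in the list.*

*Proof.* Discard the items with zero deviation and order the others so that $d_1\ge\dots\ge d_m$. Put $0$ in the list. If $\mathbf x$ selects at most $\Gamma$ items, then $\varphi(0,\mathbf x)=\beta(\Gamma+1,\mathbf x)$. This also settles the case $\Gamma=m$.

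For $\Gamma<m$, set $a_1=\Gamma+1$. Given $a_i$, let $a_{i+1}$ be the least index $r\in\{a_i+1,\dots,m\}$ with

$$(r-a_i)(d_{a_i}-d_r)>d_{a_i},$$

and stop at $a_k$ when there is no such index. Add $d_{a_1},\dots,d_{a_k}$ to the list.

Suppose that $\mathbf x$ selects more than $\Gamma$ items. Let $S$ consist of the first $\Gamma+1$ of them, let $r=\max S\ge a_1$, and let $a$ be the largest $a_i\le r$. By construction, $(r-a)(d_a-d_r)\le d_a$. Selected items outside $S$ have deviation at most $d_a$, so

$$\varphi(d_a,\mathbf x)=\sum_{j\in S}d_j-d_a+\sum_{j\in S}(d_a-d_j)^+\le\beta(\Gamma+1,\mathbf x)-d_a+(r-a)(d_a-d_r)\le\beta(\Gamma+1,\mathbf x).$$

It remains to bound $k$. Since $1-y\le\ln(1/y)$ for $y>0$, we have $(a_{i+1}-a_i)\ln(d_{a_i}/d_{a_{i+1}})>1$. Taking square roots, summing over $i$ and applying the Cauchy–Schwarz inequality gives $k-1\le\sqrt{(m-\Gamma)\ln D}$. Also $a_{i+1}-a_i\ge2$, so $k\le\lceil (m-\Gamma)/2\rceil$. ∎

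For $m-\Gamma=10^4$ and $D=10$, the list has at most 153 thresholds, while the corresponding factor of (1) is 5001. Plain geometric rounding of $\theta$ gives the same guarantee with $O(1+\Gamma\ln D)$ thresholds, which is preferable when $\Gamma$ is small.

To handle many terms jointly, we use a criterion that depends only on counts.

**Lemma 2** *Let $\varepsilon>0$. Then $\varphi(\theta,\mathbf x)\le\beta((1+\varepsilon)\Gamma,\mathbf x)$ provided that*

*(i) $\mathbf x(\{d>\theta\})\le(1+\varepsilon)\Gamma$, and*

*(ii) $\theta=0$ or $\mathbf x(\{d\ge\theta\})\ge\Gamma$.*

*Proof.* We compare the integrands in (2). For $s<\theta$, condition (ii) gives $\Gamma\le\min\{(1+\varepsilon)\Gamma,\nu(s)\}$. For $s\ge\theta$, condition (i) gives $\nu(s)=\min\{(1+\varepsilon)\Gamma,\nu(s)\}$. ∎

Consider now a set $X\subseteq\{0,1\}^n$ and a nonempty set of terms $\mathcal T$, partitioned into $K$ cost terms $\mathcal K$ and $L$ constraint terms $\mathcal L$. Term $t$ has nonzero deviations $\mathbf d^t\ge0$, a real budget $\Gamma_t>0$, and functions $\beta_t,\varphi_t$ as above. The supports of the vectors $\mathbf d^t$ may overlap, and $J$ denotes their union. Define

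$$\gamma_j=\min\{\Gamma_t\mid d^t_j>0\}\quad(j\in J),\qquad \kappa=\sum_{j\in J}\frac1{\gamma_j}.$$

Let $\mu\in(0,\kappa]$ be a known upper bound on $\sum_{j\in J}x_j/\gamma_j$ over $X$. The choice $\mu=\kappa$ is always valid. Our bounds depend on

$$H=\mu\ln(e\kappa/\mu)\le\kappa .$$

This expression is nondecreasing in $\kappa$ and in $\mu\le\kappa$. Hence, if all budgets are at least $\Gamma_0$ and every point of $X$ has at most $p$ ones, $1\le p\le n$, the choice $\mu=\min\{\kappa,p/\Gamma_0\}$ gives

$$H\le\frac p{\Gamma_0}\ln\frac{en}p\le\frac n{\Gamma_0}. \tag{3}$$

We shall read thresholds from an estimate $\mathbf q\in\mathbb R^J_{\ge0}$ of the unknown solution. For $a>0$, let

$$\tau_t(\mathbf q,a)=\min\{s\ge0\mid \mathbf q(\{d^t>s\})\le a\}.$$

The minimum is attained at $0$ or at a deviation. If $\theta=\tau_t(\mathbf q,a)$ is positive, then $\mathbf q(\{d^t\ge\theta\})>a$.

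**Lemma 3** *Let $0<\varepsilon\le1$. One can construct a list of at most $(2K+2L+1)^{16H/\varepsilon^2}$ vectors $\boldsymbol\theta=(\theta_t)_{t\in\mathcal T}$ such that, for every $\mathbf x\in X$, some vector in the list satisfies*

$$\varphi_t(\theta_t,\mathbf x)\le\beta_t((1+\varepsilon)\Gamma_t,\mathbf x)\qquad\forall t\in\mathcal T.$$

*Proof.* We build a tree whose nodes are positive vectors $\mathbf q\in\mathbb R^J$. The root has all entries equal to $\mu/\kappa$. A node $\mathbf q$ contributes to the list the vector with entries $\theta_t=\tau_t(\mathbf q,(1+\varepsilon/2)\Gamma_t)$.

For each term $t$, the node has up to two children. Put $\eta_j=\varepsilon\gamma_j/(4\Gamma_t)$, so that $\eta_j\le\varepsilon/4$ on the support of $\mathbf d^t$.

- The first child multiplies $q_j$ by $1+\eta_j$ for all $j\in\{d^t>\theta_t\}$.
- If $\theta_t>0$, the second child multiplies $q_j$ by $1-\eta_j$ for all $j\in\{d^t\ge\theta_t\}$.

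We keep the nodes of depth at most $h=\lfloor16H/\varepsilon^2\rfloor$. There are at most $(2K+2L+1)^h$ of them.

Fix $\mathbf x\in X$ and consider the potential

$$\Phi(\mathbf q)=\sum_{j\in J}\frac{q_j-x_j-x_j\ln q_j}{\gamma_j}.$$

Every summand is nonnegative, and at the root $\Phi\le\mu+\mu\ln(\kappa/\mu)=H$. We claim that if some term $t$ violates a condition of Lemma 2 at a node, then one of its children has potential lower by at least $\varepsilon^2/16$.

If (i) fails, then $S=\{d^t>\theta_t\}$ satisfies $\mathbf x(S)>(1+\varepsilon)\Gamma_t$ and $\mathbf q(S)\le(1+\varepsilon/2)\Gamma_t$. Since $\ln(1+\eta_j)\ge(1-\varepsilon/8)\eta_j$, passing to the first child changes $\Phi$ by

$$\sum_{j\in S}\frac{\eta_jq_j-x_j\ln(1+\eta_j)}{\gamma_j}
\le\frac{\varepsilon}{4\Gamma_t}\Big(\mathbf q(S)-\big(1-\tfrac\varepsilon8\big)\mathbf x(S)\Big)
\le\frac\varepsilon4\Big(-\frac\varepsilon2+\frac{\varepsilon(1+\varepsilon)}8\Big)\le-\frac{\varepsilon^2}{16}.$$

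If (ii) fails, then $\theta_t>0$, and $S=\{d^t\ge\theta_t\}$ satisfies $\mathbf x(S)<\Gamma_t$ and $\mathbf q(S)>(1+\varepsilon/2)\Gamma_t$. Since $-\ln(1-\eta_j)\le(1+\varepsilon/4)\eta_j$, passing to the second child changes $\Phi$ by

$$\sum_{j\in S}\frac{-\eta_jq_j-x_j\ln(1-\eta_j)}{\gamma_j}
\le\frac{\varepsilon}{4\Gamma_t}\Big(\big(1+\tfrac\varepsilon4\big)\mathbf x(S)-\mathbf q(S)\Big)\le-\frac{\varepsilon^2}{16}.$$

This proves the claim. If every node of depth at most $h$ violated a condition, $h+1$ such steps would make $\Phi$ negative. Hence some retained node satisfies (i) and (ii) for all terms, and Lemma 2 applies. ∎

For the cost terms only the sum of the errors matters. Sampling exploits this and removes $K$ from the bound.

**Lemma 4** *Let $0<\varepsilon\le1$. One can construct a random list of at most $(L+3)^{1024H/\varepsilon^2}$ vectors with the following property. For each fixed $\mathbf x\in X$, with probability at least $1/2$, some $\boldsymbol\theta$ in the list satisfies*

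$$\varphi_l(\theta_l,\mathbf x)\le\beta_l((1+\varepsilon)\Gamma_l,\mathbf x)\qquad\forall l\in\mathcal L, \tag{4}$$

$$\sum_{k\in\mathcal K}\varphi_k(\theta_k,\mathbf x)\le(1+\varepsilon)\sum_{k\in\mathcal K}\beta_k(\Gamma_k,\mathbf x). \tag{5}$$

*Proof.* Let $C=128\,\varepsilon^{-2}\ln(L+3)$. Draw $W\subseteq J$ by including each $j$ independently with probability $\pi_j=\min\{1,C/\gamma_j\}$.

For $A\subseteq W$, let $q^A_j=1/\pi_j$ on $A$ and $q_j^A=0$ elsewhere. Associate with $A$ the thresholds

$$\theta_k=\tau_k(\mathbf q^A,\Gamma_k)\quad(k\in\mathcal K),\qquad\theta_l=\tau_l(\mathbf q^A,(1+\varepsilon/2)\Gamma_l)\quad(l\in\mathcal L).$$

If $|W|>8C\kappa$, the list is empty. Otherwise it contains these vectors for all $A\subseteq W$ with $|A|\le8C\mu$. Its size is at most

$$(\kappa/\mu)^{8C\mu}(1+\mu/\kappa)^{|W|}\le e^{8CH}=(L+3)^{1024H/\varepsilon^2}.$$

Fix $\mathbf x\in X$, and take $A=\{j\in W\mid x_j=1\}$ and $\mathbf q=\mathbf q^A$. By Markov's inequality, each of the events $|W|>8C\kappa$ and $|A|>8C\mu$ has probability at most $1/8$. It is therefore enough to show that, for this $A$, each of (4) and (5) fails with probability at most $1/8$.

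If $S$ lies in the support of $\mathbf d^t$, then $\mathbf q(S)$ is a sum of independent nonnegative variables and has mean $\mathbf x(S)$. Each nonconstant summand is at most $\Gamma_t/C$, and the constant ones can be split into pieces with the same bound. In particular,

$$\operatorname{Var}\mathbf q(S)\le\mathbf x(S)\,\Gamma_t/C. \tag{6}$$

*Constraints.* Fix $l$. The sets $\{d^l>s\}$, $s\ge0$, form a finite chain, which contains $\{d^l\ge\theta\}$ for every $\theta>0$. Let $S_1$ be its smallest member with $\mathbf x(S_1)>(1+\varepsilon)\Gamma_l$, if there is one. Let $S_2$ be its largest member with $\mathbf x(S_2)<\Gamma_l$.

If condition (i) of Lemma 2 fails, then $S_1$ exists and $\mathbf q(S_1)\le(1+\varepsilon/2)\Gamma_l$. If (ii) fails, then $\mathbf q(S_2)>(1+\varepsilon/2)\Gamma_l$. After scaling by $C/\Gamma_l$, the multiplicative Chernoff bounds show that these events have probability at most $e^{-\varepsilon^2C/(8(1+\varepsilon))}$ and $e^{-\varepsilon^2C/12}$, respectively. Both are at most $(L+3)^{-8}$. Thus (4) fails with probability at most $2L(L+3)^{-8}\le1/8$.

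*Costs.* Fix $k$ and $s\ge0$. Write $\Gamma=\Gamma_k$, $\nu=\mathbf x(\{d^k>s\})$, $Y=\mathbf q(\{d^k>s\})$ and $\Delta=|\nu-\Gamma|$. We have $s<\theta_k$ exactly when $Y>\Gamma$. By (2), the integrand of $\varphi_k-\beta_k$ at $s$ equals $\Delta$ if $Y>\Gamma\ge\nu$ or $Y\le\Gamma<\nu$, and it is zero otherwise. In the first two cases $|Y-\nu|\ge\Delta$. For $\Delta>0$, Chebyshev's inequality and (6) therefore bound the expected integrand by

$$\min\Big\{\Delta,\frac{\nu\Gamma}{C\Delta}\Big\}.$$

If $\Gamma/2\le\nu\le2\Gamma$, this is at most $\sqrt{\nu\Gamma/C}\le\sqrt{2/C}\,\min\{\nu,\Gamma\}$. Otherwise $\Delta\ge\max\{\nu,\Gamma\}/2$, and it is at most $(2/C)\min\{\nu,\Gamma\}$. Both bounds are at most $(\varepsilon/8)\min\{\nu,\Gamma\}$. Integrating over $s$ and summing over $k$ gives

$$\mathbb E\sum_{k\in\mathcal K}\big(\varphi_k(\theta_k,\mathbf x)-\beta_k(\Gamma_k,\mathbf x)\big)\le\frac\varepsilon8\sum_{k\in\mathcal K}\beta_k(\Gamma_k,\mathbf x).$$

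The sum on the left is nonnegative, so by Markov's inequality (5) fails with probability at most $1/8$. ∎

## 3. General Result

Let $\mathbf c\ge0$ be nominal costs, and let $\mathbf b^l\ge0$ and $B_l$ be the nominal weights and the capacity of constraint $l\in\mathcal L$. For $\boldsymbol\Gamma=(\Gamma_t)_{t\in\mathcal T}$, the robust problem is

$$ROPT(\boldsymbol\Gamma)=\min_{\mathbf x\in X}\Big\{\mathbf c\cdot\mathbf x+\sum_{k\in\mathcal K}\beta_k(\Gamma_k,\mathbf x)\;\Big|\;\mathbf b^l\cdot\mathbf x+\beta_l(\Gamma_l,\mathbf x)\le B_l\ \ \forall l\in\mathcal L\Big\}. \tag{RP}$$

We denote its objective function, for the given budgets, by $F$. The robust counterpart of problem (P5) in [Álvarez-Miranda et al.(2013)] is the case in which different terms involve disjoint sets of variables. Each threshold vector defines a nominal problem, with a linear objective and $L$ knapsack constraints:

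$$G(\boldsymbol\theta)=\min_{\mathbf x\in X}\Big\{\mathbf c\cdot\mathbf x+\sum_{k\in\mathcal K}\varphi_k(\theta_k,\mathbf x)\;\Big|\;\mathbf b^l\cdot\mathbf x+\varphi_l(\theta_l,\mathbf x)\le B_l\ \ \forall l\in\mathcal L\Big\}. \tag{7}$$

Infeasible problems have value $+\infty$. Given a list of threshold vectors, we solve (7) for each of them and return a solution $\hat{\mathbf x}$ of least value. If all these problems are infeasible, nothing is returned and we set $F(\hat{\mathbf x})=+\infty$.

**Theorem 1** *Let $X\subseteq\{0,1\}^n$, let the terms overlap arbitrarily, and let $0<\varepsilon\le1$. Any returned point $\hat{\mathbf x}$ is feasible for* (RP) *with budgets $\boldsymbol\Gamma$. The list can be chosen in each of the following ways.*

*(a) Suppose that $\mathbf d^t$ has $m_t$ positive entries, with ratio $D_t$ between the largest and the smallest, and that $\Gamma_t\in\{1,\dots,m_t\}$ for all $t$. Then $F(\hat{\mathbf x})\le ROPT(\boldsymbol\Gamma+\mathbf 1)$ is achieved with at most*

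$$\prod_{t\in\mathcal T}\min\Big\{2+\sqrt{(m_t-\Gamma_t)\ln D_t},\ \lceil (m_t-\Gamma_t)/2\rceil+1\Big\}$$

*nominal problems.*

*(b) The bound $F(\hat{\mathbf x})\le ROPT((1+\varepsilon)\boldsymbol\Gamma)$ is achieved deterministically with at most $(2K+2L+1)^{16H/\varepsilon^2}$ nominal problems.*

*(c) Let $\Gamma'_k=\Gamma_k$ for $k\in\mathcal K$ and $\Gamma'_l=(1+\varepsilon)\Gamma_l$ for $l\in\mathcal L$. The bound $F(\hat{\mathbf x})\le(1+\varepsilon)\,ROPT(\boldsymbol\Gamma')$ is achieved with probability at least $1/2$ with at most $(L+3)^{1024H/\varepsilon^2}$ nominal problems.*

*Proof.* Since $\varphi_t(\theta_t,\cdot)\ge\beta_t(\Gamma_t,\cdot)$, every feasible point of (7) is feasible for (RP). For the same reason, $F(\hat{\mathbf x})\le G(\boldsymbol\theta)$ for every $\boldsymbol\theta$ in the list.

In each case we may assume that the problem on the right-hand side of the claimed inequality is feasible. Let $\mathbf x^*$ be an optimal solution of that problem. For (a), use the Cartesian product of the lists of Lemma 1. For (b) and (c), use the lists of Lemmas 3 and 4.

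Apply the corresponding lemma to $\mathbf x^*$. It provides a vector $\boldsymbol\theta$ in the list, with probability at least $1/2$ in case (c), for which $\mathbf x^*$ is feasible in (7) and has objective value at most the claimed bound. In (c), this last step uses $\mathbf c\cdot\mathbf x^*\ge0$. ∎

By (2), $\beta_t((1+\varepsilon)\Gamma_t,\mathbf x)\le(1+\varepsilon)\beta_t(\Gamma_t,\mathbf x)$. So for $L=0$, parts (b) and (c) are ordinary $(1+\varepsilon)$-approximations for the given budgets. If in addition all budgets are at least $\alpha n$, then by (3) part (c) uses $2^{O(1/(\alpha\varepsilon^2))}$ nominal problems, whatever $n$ and $K$ are. For any $L$, parts (a) and (b) return an exact optimum whenever the enlargement of the budgets leaves the optimal value unchanged.

**Lower Bounds** A *black-box algorithm* knows all data except $X$, which it reaches through calls to a nominal solver. A call specifies an arbitrary linear objective and one linear inequality for each $l\in\mathcal L$. The solver returns some optimal point of $X$ subject to these inequalities, or reports infeasibility. Calls may be adaptive and randomized. The algorithm must meet its guarantee with probability at least $1/2$, for every $X$ and every correct solver. We count calls in the worst case and take $\mu=\kappa$, so that $H=\kappa$.

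A call is *safe* if, for each $l$, every binary point satisfying its $l$-th inequality satisfies the $l$-th constraint of (RP). The problems (7) are safe calls. For $L=0$ every call is safe.

**Lemma 5** *Let $\mathbf x^u$, $u\in U$, be at least two distinct binary points. A black-box algorithm needs at least $|U|/2-1$ calls in each of the following cases.*

*(i) $L=0$ and, for some $V$, each sum $\mathbf x^u+\mathbf x^{u'}$ with $u\ne u'$ is a sum of two binary points with $F>V$. The algorithm must return a point of $X$ with $F\le V$ whenever $X$ contains some $\mathbf x^u$.*

*(ii) Each sum $\mathbf x^u+\mathbf x^{u'}$ with $u\neq u'$ is a sum of two binary points that violate the same constraint of* (RP)*. The algorithm makes only safe calls and must return $\mathbf x^u$ when $X=\{\mathbf x^u\}$.*

*Proof.* Let $X_0=\{\mathbf y\in\{0,1\}^n\mid F(\mathbf y)>V\}$ in case (i), and $X_0=\emptyset$ in case (ii). On $X_0\cup\{\mathbf x^u\}$, no output other than $\mathbf x^u$ is acceptable.

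Fix a correct answer on $X_0$ for every call. This answer is also correct on $X_0\cup\{\mathbf x^u\}$ for all but at most one $u$. In case (i), two points $\mathbf x^u,\mathbf x^{u'}$ cannot both be strictly better than all of $X_0$, since their sum is a sum of two points of $X_0$. In case (ii), a linear inequality satisfied by both is satisfied by one of the two violating points, so a safe call cannot admit both.

Let the solver give this fixed answer whenever it is correct. Consider an algorithm with at most $N$ calls, and fix its random choices. For all but $N$ values of $u$, it sees the same answers and returns the same point. It therefore succeeds for at most $N+1$ values of $u$. Averaging over the random choices gives $N+1\ge|U|/2$. ∎

**Theorem 2** *There are absolute constants $c_0,\Lambda_0>0$ for which the following hold.*

*(a) For all integers $a,R\ge2$ and $\Gamma\ge a$, there is a term with $m-\Gamma=a(2R-1)$ and $\ln D=4(R-1)/a$, so that $R\ge\sqrt{(m-\Gamma)\ln D/8}$, with the following properties. If it is the only cost term and $L=0$, the guarantee of Theorem 1(a) requires $R/2-1$ calls. If $L$ disjoint copies are used as constraints, the guarantee requires $R^L/2-1$ calls from algorithms that make only safe calls.*

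*(b) For all $0<\varepsilon\le1/50$ and integers $Q\ge1$, there are data with $L=0$, $K=O(Q/\varepsilon^2)$ and $2Q\le H\le4Q$ for which a $(1+\varepsilon)$-approximation requires $\frac12e^{c_0H/\varepsilon^2}-1$ calls.*

*(c) For all such $\varepsilon,Q$ and all integers $\Lambda\ge\max\{\Lambda_0,Q,\varepsilon^{-8}\}$, there are data with $K=0$, $L=Q\Lambda$ and $2Q\le H\le4Q$ for which the guarantee of Theorem 1(b) or 1(c) requires $\frac12L^{c_0H/\varepsilon^2}-1$ calls from algorithms that make only safe calls.*

*Proof.* (a) Let $\delta_i=e^{4i/a}$ for $0\le i<R$, and $D=\delta_{R-1}$. Take $\Gamma-a$ common items with cost $0$ and deviation $D$. For each $i$, take a class of $2a$ items, each with deviation $\delta_i$ and cost $(a+1)(D-\delta_i)/(2a)$. Let $\mathbf x^i$ select the common items and class $i$. With budget $\Gamma+1$, its robust cost is $V=(\Gamma+1)D$.

For $i<i'$, the vector $\mathbf x^i+\mathbf x^{i'}$ is a sum of two points that each select the common items and half of each of the two classes. With budget $\Gamma$, such a point has robust cost

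$$V+\tfrac12\big((a-1)\delta_{i'}-(a+1)\delta_i\big)>V,$$

because $e^{4/a}>1+4/a\ge(a+1)/(a-1)$. Lemma 5(i) gives the first claim.

For the second, use the costs as nominal weights in $L$ disjoint copies, with capacities $V$ and zero objective. The $R^L$ tuples of points $\mathbf x^i$ are feasible for budgets $\boldsymbol\Gamma+\mathbf 1$. Any two differ in some copy, and splitting that copy as above verifies the hypothesis of Lemma 5(ii).

*A common construction for (b) and (c).* Let $r,w$ be positive integers, with $w$ arbitrary. Take $Q$ groups of $r$ coordinates. Each coordinate $i$ has two cells $(i,+)$ and $(i,-)$ of $2w$ variables each. A binary point has *type* $z\in\{-1,0,1\}^{Qr}$ if it has $w(1\pm z_i)$ ones in cell $(i,\pm)$ for every $i$. Each $u\in\{\pm1\}^{Qr}$ is the type of a unique point $\mathbf x^u$. Taking complementary halves of the cells in which they differ shows that $\mathbf x^u+\mathbf x^{u'}$ is a sum of two points of type $(u+u')/2$.

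Choose greedily a maximal set $U\subseteq\{\pm1\}^{Qr}$ with pairwise Hamming distances at least $Qr/4$. By Hoeffding's inequality, a ball of this radius contains at most a fraction $e^{-Qr/8}$ of the cube. Hence $|U|\ge e^{Qr/8}$.

Let $\mathcal S$ be a family of $\Lambda$ vectors in $\{\pm1\}^r$, with repetitions allowed. For each group and each $\sigma\in\mathcal S$, create a term with budget $\Gamma=wr$. It has deviation $1$ on the cells $(i,\sigma_i)$ of that group and $0$ elsewhere. Then $2Q\le\kappa\le4Q$. If a point has type $z$ on the group, the protection function of this term equals

$$\min\{\Gamma,\ w(r+\sigma\cdot z)\}=w\big(r-(\sigma\cdot z)^-\big), \tag{8}$$

where $y^-=\max\{-y,0\}$.

(b) Let $r$ be the largest odd integer not exceeding $(50\varepsilon)^{-2}$, so that $r\ge(50\varepsilon)^{-2}/3$. Let $\Lambda=40000\,r$ and $\mathbf c=0$, and make all terms cost terms.

For uniform $\sigma$ and a vector $z\in\{-1,0,1\}^r$ with $s$ nonzero entries, put $E_s=\mathbb E(\sigma\cdot z)^-$. The difference $E_{s+1}-E_s$ is half the probability that $s$ random signs sum to zero. For even $s<r$, this probability is $\binom s{s/2}2^{-s}\ge1/\sqrt{2r}$. Since $r$ is odd, at least half of the integers $s,\dots,r-1$ are even. Therefore

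$$E_r-E_s\ge\frac{r-s}{4\sqrt{2r}}\qquad(0\le s\le r). \tag{9}$$

Draw the members of $\mathcal S$ independently and uniformly. Changing one of the $\Lambda r$ signs changes $\sum_{\sigma\in\mathcal S}(\sigma\cdot z)^-$ by at most $2$. By the bounded differences inequality, this sum deviates from $\Lambda E_s$ by more than $\Lambda\sqrt r/100$ with probability at most $2e^{-2r}$. Since $2\cdot3^re^{-2r}<1$, we can fix $\mathcal S$ so that this happens for no $z$.

Let $V_0=\max_{u\in U}F(\mathbf x^u)$, so that $V_0\le w\Lambda Qr$. For distinct $u,u'\in U$, the type $(u+u')/2$ has at least $Qr/4$ zeros. By (8) and (9), every point $\mathbf y$ of this type satisfies

$$F(\mathbf y)-V_0\ge w\Lambda Q\sqrt r\Big(\frac1{16\sqrt2}-\frac1{50}\Big)>\frac{w\Lambda Q\sqrt r}{50}\ge\varepsilon V_0 .$$

Lemma 5(i) applies with $V=(1+\varepsilon)V_0$, and $\ln|U|\ge Qr/8=\Omega(H/\varepsilon^2)$.

(c) We use the reverse Chernoff bound of [Klein and Young(2015)] in the following form. If $0<\eta\le1/2$ and $\eta^2s\ge6$, then a sum of $s$ independent uniform signs is at most $-\eta s$ with probability at least $e^{-9\eta^2s/2}$.

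Let $r=\lfloor\ln\Lambda/(2306\,\varepsilon^2)\rfloor$. For $\Lambda_0$ large enough, $\varepsilon^2r\ge1$. Say that $\sigma$ *separates* an ordered pair $v,v'\in\{\pm1\}^r$ if

$$\sigma\cdot v\le-2\varepsilon r\qquad\text{and}\qquad\sigma\cdot(v+v')\ge0 .$$

Suppose that $v$ and $v'$ differ in at least $r/4$ coordinates, and let $\sigma$ be uniform. Let $Y_1$ and $Y_2$ be the sums of $\sigma_iv_i$ over the coordinates where $v,v'$ differ and agree, respectively.

The reverse Chernoff bound with $\eta=16\varepsilon$ gives $\Pr(Y_1\le-4\varepsilon r)\ge e^{-1152\varepsilon^2r}$. Symmetry and Chebyshev's inequality give $\Pr(0\le Y_2\le2\sqrt r)\ge3/8$. These events are independent, and together they imply separation because $2\sqrt r\le2\varepsilon r$. Thus $\sigma$ separates the pair with probability at least $e^{-1153\varepsilon^2r}\ge\Lambda^{-1/2}$.

A random family of $\Lambda$ vectors therefore leaves some such pair unseparated with probability at most $4^re^{-\sqrt\Lambda}$. This is less than $1$, since $\varepsilon^{-2}\le\Lambda^{1/4}$ and $\ln\Lambda\le4\Lambda^{1/4}$. Fix a family $\mathcal S$ that separates all these pairs.

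Use the zero objective, and make each term a constraint with capacity $(1+\varepsilon)\Gamma$. Give each constraint two private variables with nominal weight $3\varepsilon\Gamma/2$ and no deviation. All other nominal weights are zero, and $\kappa$ is unchanged. Extend $\mathbf x^u$ by setting both private variables of a constraint to $1$ if $\sigma\cdot v\le-2\varepsilon r$, where $v$ is the restriction of $u$ to its group, and to $0$ otherwise.

Each $\mathbf x^u$ is feasible for budgets $(1+\varepsilon)\Gamma$. If the private variables of a constraint are $0$, its left-hand side is at most this budget. If they are $1$, it is at most $3\varepsilon\Gamma+(1-2\varepsilon)\Gamma=(1+\varepsilon)\Gamma$. The algorithm must therefore return $\mathbf x^u$ when $X=\{\mathbf x^u\}$.

Distinct $u,u'\in U$ differ in at least $r/4$ coordinates of some group. Consider the constraint of that group whose vector $\sigma$ separates their restrictions. Its private variables are $1$ in $\mathbf x^u$ and $0$ in $\mathbf x^{u'}$. Split $\mathbf x^u+\mathbf x^{u'}$ into two binary points of type $(u+u')/2$, each receiving one of these two variables. By (8), with budget $\Gamma$, both points have left-hand side $3\varepsilon\Gamma/2+\Gamma$, which exceeds the capacity.

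Lemma 5(ii) applies. Since $\Lambda\ge\sqrt L$, we have $\ln|U|\ge Qr/8=\Omega(H\varepsilon^{-2}\ln L)$. ∎

Taking $Q=w=1$ in part (b) gives $n=4r$, $K=O(n)$ and budgets $n/4$. On these data, exact optimization needs $2^{\Omega(n)}$ calls, whereas Theorem 1(c) reaches any fixed accuracy with a number of calls independent of $n$. We do not know whether the lower bounds for uncertain constraints remain valid for calls that are not safe.
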